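# How many level sets does a section theorem need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Section and minimax theorems of topological type assume that all finite intersections of sublevel sets are connected. We ask how many sets have to be intersected when the function is concave on a convex body in $R^d$, connectedness being required at all levels from that of the desired section upwards. If the second derivatives in the concave variable are jointly continuous, then $2d$ sets suffice. Our main result is that if the gradient is only Lipschitz, then for large $d$ even $2^{\sqrt d/250}$ sets do not. As an application, no number of sets polynomial in $d$ yields the minimax equality for all continuous concave functions, even when connectedness is assumed at every level above the sup-inf value.

*Mathematics Subject Classification:* 49J35, 54D05, 52A35.

*Key words and phrases:* section theorem, minimax theorem, connected level sets, entropy, caging.

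## 1. Introduction

Connectedness has served as a substitute for convexity in minimax theorems since Wu [12]; see Terkelsen [11], Stachó [9], König [5], Joó [4], and Greco and Horvath [2]. In the section theorem of Xu and Liu [13], the superlevel sets of $f:X\times Y\to R$ make $Y$ a W-space, and every finite intersection of sublevel sets in $X$ must be connected. Their induction, like the earlier ones, uses intersections of arbitrarily many sets, which makes the hypothesis hard to verify.

When $Y$ is an interval and $f$ is continuous and quasi-concave in $y$, single sublevel sets are enough, by Ricceri [7]. His related theorem for functions with unique minima extends to all convex sets $Y$ [8, Theorem 1.1]. One may therefore expect that about $d$ sets are enough when $Y$ is convex of dimension $d$. The standard example $f(x,y)=\langle x,y\rangle$, with $x$ on the unit sphere and $y$ in the unit ball, only excludes fewer than $d$ sets. We know of no stronger obstruction in the literature.

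We show that this expectation is right for concave functions of class $C^2$, and wrong by a superpolynomial factor for concave functions of class $C^{1,1}$. The second statement is our main result. Its proof excludes local minima by taking the trace of a second variation, which is the idea of Earnshaw's theorem [1]. The potential we use is a sum of entropies over the scales of a tree, in the spirit of chaining [10].

Two definitions will be used throughout. The empty set is regarded as connected.

**Definition.** A function $f:X\times Y\to R$ is *$k$-connected from the level $c$* if the set
$$\{x\in X: f(x,y_i)<c_i,\ i=1,\dots,k\}$$
is connected for all $y_1,\dots,y_k\in Y$ and all $c_1,\dots,c_k\ge c$. Repetitions are allowed.

**Definition.** Let $Y\subset R^d$ be a convex body, that is, a compact convex set with interior points. A continuous function $f:X\times Y\to R$ is *of class $C^2$ in $y$* if $\nabla_yf$ and $\nabla_y^2f$ exist and are continuous on $X\times\operatorname{int}Y$. It is *of class $C^{1,1}$ in $y$* if $\nabla_yf$ exists, is continuous there, and is Lipschitz in $y$ with a constant independent of $x$.

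## 2. A section theorem and its limit

Let $X$ be a nonempty compact Hausdorff space. Following [13], we write
$$H_y^c=\{x\in X:f(x,y)<c\},\qquad P(c)=\{(x,y):f(x,y)\le c\},$$
$$c_0=\sup_{y\in Y}\min_{x\in X}f(x,y).$$

**Theorem 2.1.** *Let $Y\subset R^d$ be a convex body, let $f:X\times Y\to R$ be continuous, and let $c>c_0$. Assume that:*

(i) *$f(x,\cdot)$ is concave for every $x\in X$;*

(ii) *$f$ is of class $C^2$ in $y$;*

(iii) *$f$ is $2d$-connected from the level $c$.*

*Then $\{x_0\}\times Y\subset P(c)$ for some $x_0\in X$.*

*Proof.* Suppose that $\max_yf(x,y)>c$ for every $x$. Take a smooth function $\omega\ge0$ on $\operatorname{int}Y$ which has positive definite Hessian and tends to $+\infty$ at the boundary. The volume of the polar body of $Y-y$ is such a function. Put
$$G(x,y)=f(x,y)-\varepsilon\omega(y),\qquad m(x)=\max_yG(x,y).$$
By compactness, $m_0=\min_X m>c$ if $\varepsilon>0$ is small.

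The maximizer $\pi(x)$ of $G(x,\cdot)$ is unique, stays in a compact subset of $\operatorname{int}Y$, and is continuous in $x$. The matrices $S(x)=-\nabla_y^2G(x,\pi(x))$ are continuous in $x$, and their eigenvalues lie in a fixed interval $[a,A]$ with $a>0$.

Among the minimizers of $m$, choose $x^*$ for which $S^*=S(x^*)$ has the largest trace, and put $y^*=\pi(x^*)$. Fix $\eta>0$ with $d(A+1)\eta<2a$. With $e_1,\dots,e_d$ the standard basis, let
$$U_t=\Big\{x: G(x,y^*\pm te_j)<m_0-\frac{t^2}2(S^*_{jj}-\eta^2)\ \text{ for all } j \text{ and both signs}\Big\}.$$
For small $t>0$ this set is connected by (iii), and it contains $x^*$ by Taylor's formula.

Since $c>c_0$, there is an $x'$ with $f(x',y^*)<c$. Then $\pi(x')\ne y^*$, and $x'\in U_t$ for small $t$. By connectedness, some $x_t\in U_t$ satisfies $\pi(x_t)=y^*+tw_t$ with $|w_t|=\eta$. Taylor's formula at $\pi(x_t)$ gives
$$G(x_t,y^*\pm te_j)=m(x_t)-\frac{t^2}2\langle S(x_t)(\pm e_j-w_t),\pm e_j-w_t\rangle+o(t^2).$$
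In particular $m(x_t)\to m_0$.

Let $(x,w)$ be a cluster point of $(x_t,w_t)$ as $t\to0$, and put $S=S(x)$. Then $x$ minimizes $m$, so $\operatorname{tr}S\le\operatorname{tr}S^*$. Using $m(x_t)\ge m_0$ and both signs, we get
$$2|(Sw)_j|\le S_{jj}-S_{jj}^*+\langle Sw,w\rangle+\eta^2 .$$
Summation over $j$ yields $2a\eta\le d(A+1)\eta^2$, a contradiction. □

We come to the main result. If (ii) is weakened to a Lipschitz condition on the gradient, then no polynomial in $d$ can take the place of $2d$.

**Theorem 2.2.** *Let $d$ be sufficiently large and let $Y$ be the closed unit ball of $R^d$. There are a compact metric space $X$ and a continuous function $f:X\times Y\to R$ such that:*

(i) *$f(x,\cdot)$ is concave for every $x\in X$;*

(ii) *$f$ is of class $C^{1,1}$ in $y$;*

(iii) *for every $k\le2^{\sqrt d/250}$, $f$ is $k$-connected from the level $-1/4$, and all the intersections concerned are nonempty;*

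(iv) *$c_0\le-9/10$, while $\max_yf(x,y)=0$ for every $x\in X$.*

*Thus the level $c=-1/4$ exceeds $c_0$, but $P(c)$ contains no section $\{x_0\}\times Y$.*

The points of $X$ will be convex functions built from tangent planes of a paraboloid. Each plane is lowered by a price. The prices allow a plane to split at any scale, and this freedom prevents $k$ constraints from holding the function in place.

*Proof.* Let $p$ be the largest integer such that $q=2p+2$ satisfies $10^4q^2\le d-1$. Put
$$\alpha=\frac1{100q},\qquad\kappa=\frac1{100}.$$
Since $p=\sqrt d/200+O(1)$, for large $d$ we have $p\ge1$ and
$$(d+2)k\le2^p\quad\text{whenever } k\le2^{\sqrt d/250}.\tag{2.1}$$

A *tree* on a nonempty finite set $\Lambda$ is obtained by splitting $\Lambda$ into two nonempty parts, and continuing with each part until only singletons remain. The sets which are split are the *nodes*; there are $|\Lambda|-1$ of them. The two parts of a node $\nu$ are its *children* $\nu^+$ and $\nu^-$.

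A *marking* assigns to each node a centre $a_\nu\in R^d$, a radius $r_\nu>0$, and positive weights $\theta_\nu^+,\theta_\nu^-$ with sum $1$. For $j\in\nu$, let $\theta_{\nu j}$ be the weight of the child containing $j$. Given points $v_j\in R^d$, $j\in\Lambda$, define the *prices*
$$W_j=\alpha\sum_{\nu\ni j}r_\nu^2\Big(\log\frac1{\theta_{\nu j}}+|\xi_{\nu j}|^q\Big),\qquad\xi_{\nu j}=\frac{v_j-a_\nu}{r_\nu}.\tag{2.2}$$
A list $(v_j,w_j)_{j\in\Lambda}$ in $R^d\times R$ is *admissible* if, for some marked tree, $w_j\ge W_j$ for all $j$.

We divide the argument into six claims.

**Claim 1.** *An admissible list remains admissible under each of the following operations:*

(a) *increasing the numbers $w_j$;*

(b) *deleting an entry, if there are at least two;*

(c) *replacing $(v_j,w_j)$ by two copies of $(v_j,w_j+\varepsilon)$, where $\varepsilon>0$.*

*Moreover,*

(d) *every list of at most $2^p$ entries with all $|v_j|\le2$ and all $w_j\ge1/10$ is admissible.*

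Part (a) is clear. For (b), remove the node which has the deleted singleton as a child, and put its other child in its place. No remaining price increases. For (c), add a node with centre $v_j$, equal weights, and a radius $r$ such that $\alpha r^2\log2=\varepsilon$. For (d), take a tree of depth at most $p$ with all centres $0$, all radii $2$ and equal weights. Its prices are at most $4\alpha p(1+\log2)<1/10$. This proves Claim 1.

To a unit vector $z$ and an admissible list we attach the functions
$$\ell_j(y)=|y-z|^2-|y-v_j|^2-w_j,$$
$$g(y)=\max_\mu\Big(\sum_j\mu_j\ell_j(y)-\kappa\Big|\sum_j\mu_jv_j-z\Big|^2\Big),\qquad h=(\max\{g,0\})^2,\tag{2.3}$$
where $\mu$ runs over the probability vectors on $\Lambda$. Each $\ell_j$ is affine. As an element of $C(Y)$, $h$ depends continuously on $z$ and on the entries of the list, and repeating an entry does not change it.

Let $X_0\subset C(Y)$ be the set of all these functions $h$, let $X$ be its closure in the uniform norm, and define
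$$f(h,y)=-h(y).$$

**Claim 2.** *The space $X$ is compact and connected, and* (i), (ii) *and* (iv) *hold.*

In terms of the slope $s=2(\sum\mu_jv_j-z)$, formula (2.3) reads
$$g(y)=\max_s\big(\langle s,y\rangle-\psi(s)-\kappa|s|^2/4\big),$$
where $\psi$ is a polyhedral convex function on a polytope. So $g$ is the conjugate of a strongly convex function, that is, a Moreau envelope [6]. It is convex and differentiable, its gradient is the maximizing slope, and this gradient is $(2/\kappa)$-Lipschitz.

Since $w_j\ge0$, we have $g(y)\le|y-z|^2\le4$ on $Y$. If $y\in Y$ and $g(y)\ge0$, then a maximizing $\mu$ satisfies $\sum\mu_j|y-v_j|^2\le4$, whence $|\nabla g(y)|\le8$. It follows that $h$ is convex on $Y$, that $0\le h\le16$ and $|\nabla h|\le64$, and that $\nabla h$ is $2000$-Lipschitz. By the Arzelà–Ascoli theorem, $X$ is compact, these properties pass to $X$, and convergence in $X$ implies uniform convergence of the gradients. This gives (i) and (ii).

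Increasing all the $w_j$ joins any member of $X_0$ to the zero function, so $X$ is connected.

For every $h\in X_0$, and hence for every $h\in X$, there is a unit vector $z$ with
$$0\le h(y)\le|y-z|^4\qquad(y\in Y).\tag{2.4}$$
Thus $\max_yf(h,y)=0$. Given $y\in Y$, choose a unit vector $z$ with $|y-z|\ge1$ and take the list with the single entry $(y,0)$. Then $g(y)\ge1-\kappa$, so $c_0\le-(1-\kappa)^2<-9/10$. Claim 2 follows.

It remains to prove (iii). A set $H_y^c$ with $c>0$ is all of $X$ and may be omitted. So we fix $k\geq 1$ as in (2.1), points $y_1,\dots,y_k\in Y$, and numbers $b_1,\dots,b_k\in[0,1/2]$, and consider
$$U=\{h\in X:h(y_i)>b_i^2,\ i=1,\dots,k\}.$$
As $U$ is open in $X$, the set $U_0=U\cap X_0$ is dense in $U$. It is enough to show that $U_0$ is nonempty and path-connected. A function (2.3) belongs to $U_0$ exactly when $g(y_i)>b_i$ for all $i$.

A *grouping* of $\Lambda$ is a partition $\Lambda=\Lambda_1\cup\dots\cup\Lambda_k$ together with numbers $\mu_j>0$ whose sum over each $\Lambda_i$ is $1$. For a grouped list put $\bar v_i=\sum_{j\in\Lambda_i}\mu_jv_j$ and
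$$\Gamma_i=b_i-|y_i-z|^2+\kappa|\bar v_i-z|^2+\sum_{j\in\Lambda_i}\mu_j\big(|y_i-v_j|^2+w_j\big).\tag{2.5}$$
If the list is admissible and all $\Gamma_i<0$, then $h\in U_0$. In formulas containing both indices, $i$ denotes the group to which $j$ belongs.

**Claim 3.** *Every member of $U_0$ can be joined in $U_0$ to a function given by an admissible grouped list with $|\Lambda|\le2^p$ and all $\Gamma_i<0$.*

For each $i$, choose a maximizing vector $\mu$ in (2.3) at $y_i$. By Carathéodory's theorem, applied to the points $(v_j,\ell_j(y_i))\in R^{d+1}$, its support may be taken to have at most $d+2$ elements.

Let $w_j\to+\infty$ for the entries lying in none of these supports. The functions stay in $U_0$ and converge uniformly to the function of the shortened list, which is admissible by (b). Next use (c), with $\varepsilon$ increasing slightly from $0$, to duplicate the entries belonging to several supports. After finitely many duplications the supports are disjoint, and they form the required grouping. The bound on $|\Lambda|$ is (2.1). This proves Claim 3.

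Fix such a grouping and a marked tree witnessing admissibility. Lowering the $w_j$ continuously, we may assume that they equal the prices. Choose $\delta\in(0,1]$ not exceeding any of the radii.

Let $M$ be the space of all parameters $(z,v_j,a_\nu,r_\nu,\beta_j)$ with $|z|=1$, $v_j,a_\nu\in R^d$, $r_\nu\ge\delta$, and real numbers $\beta_j$ satisfying $\sum_{j\in\Lambda_i}\mu_j\beta_j=0$ for each $i$. Put $T_\nu=\alpha r_\nu^2$. Define, first for singletons and then for nodes,
$$V_j=\beta_j+b_i-|y_i-z|^2+\kappa|\bar v_i-z|^2+|y_i-v_j|^2+\sum_{\nu\ni j}T_\nu|\xi_{\nu j}|^q,$$
$$V_\nu=T_\nu\log\big(e^{V_{\nu^+}/T_\nu}+e^{V_{\nu^-}/T_\nu}\big).$$
The *potential* $V=V_\Lambda$ is smooth on $M$, since $q$ is even. To each point of $M$ we attach the weights
$$\theta_\nu^\pm=e^{(V_{\nu^\pm}-V_\nu)/T_\nu},\tag{2.6}$$
the list $(v_j,W_j)$ given by (2.2), and the resulting function $h$. This is a continuous map from $M$ to $X_0$.

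**Claim 4.** *The function obtained in Claim 3 can be joined in $U_0$ to the function attached to a local minimum of $V$ at which $V<0$.*

By (2.6), for every $j$,
$$V=V_j+\sum_{\nu\ni j}T_\nu\log\frac1{\theta_{\nu j}}.\tag{2.7}$$
Averaging over $\Lambda_i$ with the weights $\mu_j$ gives
$$\Gamma_1=\dots=\Gamma_k=V.\tag{2.8}$$
Hence the set $\{V<0\}$ is mapped into $U_0$.

Let $\tilde\theta$ denote the initial weights and $\tilde\Gamma_i<0$ the initial values of (2.5). Keep the initial $z,v_j,a_\nu,r_\nu$, and choose the $\beta_j$ so that
$$V_j+\sum_{\nu\ni j}T_\nu\log\frac1{\tilde\theta_{\nu j}}=\tilde\Gamma_i .$$
They have $\mu$-mean zero in each group, so we obtain a point of $M$. Descend the tree, always passing to a child whose weight (2.6) is at least its initial weight. At the singleton reached, (2.7) gives $V\le\max_i\tilde\Gamma_i<0$. Each $\Gamma_i$ is a convex function of the weights. So linear interpolation from $\tilde\theta$ to $\theta$ joins the initial function, within $U_0$, to the function attached to this point of $M$.

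The set $\{V\le0\}$ is compact. Indeed, on this set (2.8) gives $\mu_j(|y_i-v_j|^2+W_j)\le4$, which bounds $v_j$ and $W_j$. Every node has a weight at most $1/2$, so (2.2) bounds first the radii and then the centres. Finally, (2.7) and (2.8) bound the $\beta_j$.

The component of $\{V<0\}$ containing our point is open in $M$, path-connected and relatively compact, and $V=0$ on its boundary. So $V$ attains its minimum over this component, and Claim 4 is proved.

**Claim 5.** *At every local minimum of $V$ on $M$ we have $|v_j|\le2$ for all $j$, and $V\le-3/10$.*

Put
$$\lambda_j=\prod_{\nu\ni j}\theta_{\nu j},\qquad\lambda_\nu=\sum_{j\in\nu}\lambda_j,\qquad s_\nu=\theta_\nu^+\log\frac1{\theta_\nu^+}+\theta_\nu^-\log\frac1{\theta_\nu^-}.$$
Then $\lambda$ is a positive probability vector. The chain rule for entropy gives
$$\sum_\nu\lambda_\nu s_\nu=\sum_j\lambda_j\log\frac1{\lambda_j}\le\log|\Lambda|\le p.\tag{2.9}$$
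Differentiating the recursion for $V_\nu$, we find
$$dV=\sum_j\lambda_j\,dV_j+\sum_\nu\lambda_\nu s_\nu\,dT_\nu.\tag{2.10}$$

*First variations.* Variation of $\beta$ shows that $\lambda_j$ is proportional to $\mu_j$ within each group. With this, variation of $v_j$ gives
$$v_j-y_i+\kappa(\bar v_i-z)+\frac{\alpha q}2\sum_{\nu\ni j}|\xi_{\nu j}|^{q-2}(v_j-a_\nu)=0.\tag{2.11}$$
Variation of $a_\nu$ gives $\sum_{j\in\nu}\lambda_j|\xi_{\nu j}|^{q-2}(v_j-a_\nu)=0$, so $a_\nu$ lies in the convex hull of the points $v_j$. If $v_j$ has the largest norm, then $\langle v_j-a_\nu,v_j\rangle\ge0$ for all $\nu$. The scalar product of (2.11) with $v_j$ now yields $|v_j|\le1+\kappa(|v_j|+1)$. Hence all $|v_j|\le2$.

Since $q-2=2p$,
$$r_\nu\frac{\partial V}{\partial r_\nu}=2T_\nu\Big(\lambda_\nu s_\nu-p\sum_{j\in\nu}\lambda_j|\xi_{\nu j}|^q\Big).$$
This quantity is nonnegative, and it vanishes unless $r_\nu=\delta$. Therefore, by (2.9),
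$$\sum_\nu\sum_{j\in\nu}\lambda_j|\xi_{\nu j}|^q\le1,\qquad\sum_\nu r_\nu\frac{\partial V}{\partial r_\nu}\le2\alpha\delta^2p\le\alpha q.\tag{2.12}$$
We have $t^{q-2}\le2t^q+2^{-p}$ for $t\ge0$, and there are fewer than $2^p$ nodes. So also
$$\sum_\nu\sum_{j\in\nu}\lambda_j|\xi_{\nu j}|^{q-2}\le3.\tag{2.13}$$

*Second variations.* For a unit vector $e\perp z$, consider the curve
$$z(\tau)=z\cos\tau+e\sin\tau,\qquad a_\nu(\tau)=a_\nu+\tau e,$$
all other parameters being fixed. Dots denote derivatives at $\tau=0$. By (2.11),
$$\dot V_j=2\langle y_i-\kappa\bar v_i,e\rangle-\alpha q\sum_{\nu\ni j}|\xi_{\nu j}|^{q-2}\langle v_j-a_\nu,e\rangle=2\langle v_j,e\rangle.$$
Consequently $\dot V_\nu=2\langle m_\nu,e\rangle$, where $m_\nu=\lambda_\nu^{-1}\sum_{j\in\nu}\lambda_jv_j$; we use this notation for singletons as well. Further,
$$\ddot V_j=-2\langle y_i-\kappa\bar v_i,z\rangle+\alpha q\sum_{\nu\ni j}\Big(|\xi_{\nu j}|^{q-2}+(q-2)|\xi_{\nu j}|^{q-4}\langle\xi_{\nu j},e\rangle^2\Big).$$
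Differentiating the recursion twice gives
$$0\le\ddot V=\sum_j\lambda_j\ddot V_j+\sum_\nu\frac{\lambda_\nu\theta_\nu^+\theta_\nu^-}{T_\nu}\big(\dot V_{\nu^+}-\dot V_{\nu^-}\big)^2 .$$
Sum this over an orthonormal basis of $z^\perp$, and put $L=\sum_j\lambda_j\langle y_i-\kappa\bar v_i,z\rangle$. By (2.13) and $q\le d-1$,
$$2(d-1)L\le6\alpha q(d-1)+\frac4\alpha\sum_\nu\lambda_\nu\theta_\nu^+\theta_\nu^-\frac{|m_{\nu^+}-m_{\nu^-}|^2}{r_\nu^2}.\tag{2.14}$$

By Jensen's inequality and $t^2\le1+t^q$,
$$\frac{|m_{\nu^+}-m_{\nu^-}|^2}{r_\nu^2}\le2\sum_\pm\frac{|m_{\nu^\pm}-a_\nu|^2}{r_\nu^2}\le2\sum_\pm\Big(1+\frac1{\lambda_\nu\theta_\nu^\pm}\sum_{j\in\nu^\pm}\lambda_j|\xi_{\nu j}|^q\Big).$$
Also $s_\nu\ge2\theta_\nu^+\theta_\nu^-$, because $\log(1/t)\ge1-t$. Thus the term of index $\nu$ in the sum in (2.14) is at most
$$2\lambda_\nu s_\nu+2\sum_{j\in\nu}\lambda_j|\xi_{\nu j}|^q .$$
By (2.9) and (2.12), the whole sum is at most $2p+2=q$. We conclude that
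$$2L\le6\alpha q+\frac{4q}{\alpha(d-1)}\le\frac1{10}.\tag{2.15}$$

*The value of $V$.* Put
$$N=\sum_j\lambda_j\big(\kappa|\bar v_i|^2+|v_j|^2+W_j\big)\ge0,\qquad K=\sum_j\lambda_j\langle y_i,v_j\rangle.$$
Average the identities $V=\Gamma_i$ with the weights $\sum_{j\in\Lambda_i}\lambda_j$, and expand the squares. Since $\lambda$ is proportional to $\mu$ in each group,
$$V=\sum_j\lambda_jb_i-1+\kappa+2L+N-2K.\tag{2.16}$$
Now multiply all $v_j,a_\nu,r_\nu$ by $1+\tau$. By (2.10), the derivative of $V$ at $\tau=0$ is
$$2N-2K-2\kappa\sum_j\lambda_j\langle z,\bar v_i\rangle .$$
It also equals $\sum_\nu r_\nu\,\partial V/\partial r_\nu$, since the derivatives in $v_j$ and $a_\nu$ vanish. From (2.12) and $|\bar v_i|\le2$ we get
$$N-2K\le2N-2K\le\alpha q+4\kappa=\frac1{20}.$$
Together with (2.15) and (2.16), this gives
$$V\le\frac12-1+\frac1{100}+\frac1{10}+\frac1{20}<-\frac3{10}.$$
Claim 5 is established.

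**Claim 6.** *The set $U_0$ is nonempty and path-connected.*

For a unit vector $z$, put $\Phi(z)=\max_i(b_i-|y_i-z|^2)$. Let $h_z$ be the function given by $z$ and the list $(y_i,1/10)_{i\le k}$, which is admissible by (d). For this list, grouped into singletons,
$$\Gamma_i\le\Phi(z)+4\kappa+\frac1{10}.\tag{2.17}$$
So $h_z\in U_0$ whenever $\Phi(z)\le-1/5$.

By Claims 3–5 and (2.8), every member of $U_0$ can be joined in $U_0$ to a function with all $|v_j|\le2$ and all $\Gamma_i\le-3/10$. By (2.5), its vector $z$ satisfies $\Phi(z)\le-3/10$. Increase every $w_j$ continuously by $1/10$, and then move $(v_j,w_j)$ along a segment to $(y_i,1/10)$. The lists remain admissible by (a) and (d). Each $\Gamma_i$ is convex along the segment and negative at both ends, so it stays negative. We arrive at $h_z$.

Let $z,z'$ be any two unit vectors, and take an orthonormal system $e_1,\dots,e_{d-2}$ perpendicular to both. Put $u=(d-2)^{-1/2}\sum\pm e_l$, with independent uniform signs. Hoeffding's inequality [3] gives
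$$\operatorname{Prob}\big(|\langle y_i,u\rangle|>1/20\big)\le2e^{-(d-2)/800}.$$
For large $d$, some choice of signs therefore satisfies $|\langle y_i,u\rangle|\le1/20$ for all $i$. Then $\Phi(u)\le-2/5$, so $U_0\ne\emptyset$.

Suppose now that $\Phi(z),\Phi(z')\le-3/10$. On the arc $z_\tau=z\cos\tau+u\sin\tau$, $0\le\tau\le\pi/2$, we have
$$\langle y_i,z_\tau\rangle\le\max\{\langle y_i,z\rangle,0\}+\frac1{20}.$$
Hence $\Phi(z_\tau)\le\max\{\Phi(z),-1/2\}+1/10\le-1/5$. By (2.17), $h_z$ is joined to $h_u$ in $U_0$, and the same holds for $h_{z'}$. This proves Claim 6 and the theorem. □

**Remark.** The square root comes from (2.15). Both $\alpha q$ and $q/(\alpha d)$ have to be small, and $q$ is of the order of $\log k$. We do not claim that the exponent $1/2$, or the number $2d$ in Theorem 2.1, is best possible.

**Remark.** Assertion (iii) of Theorem 2.2 also holds for the closed sets $\{x:f(x,y_i)\le c_i\}$. Their intersection is the decreasing intersection, as $\varepsilon\downarrow0$, of the compact connected closures of the sets $\bigcap_iH_{y_i}^{c_i+\varepsilon}$.

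## 3. Some applications

### I) A caging problem

A ball of fixed radius in $R^d$ can be caged by $d+1$ points. Theorem 2.2 gives a compact family of convex bodies, none of them thin, which deform so as to escape from superpolynomially many points.

**Theorem 3.1.** *For all sufficiently large $d$ there is a family of convex bodies in the unit ball of $R^d$ with the following properties. It is compact in the Hausdorff metric, and each member contains a ball of radius $1/4$. For every set $A\subset R^d$ of at most $2^{\sqrt d/250}$ points, the members disjoint from $A$ form a nonempty connected subfamily.*

*Proof.* With $X$ and $Y$ as in the proof of Theorem 2.2, put $C_h=\{y\in Y:h(y)\le1/16\}$. By (2.4), $C_h$ contains the ball of radius $1/4$ about $3z/4$.

Let $\|h-h'\|\le\varepsilon\le1/16$, $y\in C_h$ and $h'(z')=0$. By convexity, $y+16\varepsilon(z'-y)\in C_{h'}$. Hence $h\mapsto C_h$ is continuous, and its image is compact. Finally, $C_h$ omits a point $y\in Y$ exactly when $h\in H_y^{-1/16}$, so (iii) applies. □

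### II) Minimax problems

**Theorem 3.2.** *Let $X$ be a nonempty compact Hausdorff space and $Y\subset R^d$ a convex body. Let $f$ be continuous, and concave and of class $C^2$ in $y$. If $f$ is $2d$-connected from every level $c>c_0$, then*
$$\max_{y\in Y}\min_{x\in X}f(x,y)=\min_{x\in X}\max_{y\in Y}f(x,y),$$
*and $f$ has a saddle point.*

*Proof.* By Theorem 2.1, the right side is at most $c$ for every $c>c_0$. The left side equals $c_0$ and never exceeds the right side. Points at which the two outer extrema are attained form a saddle point. □

In Theorem 2.2, connectedness is asserted only from the level $-1/4$. This restriction can be removed by giving up either differentiability or concavity.

**Theorem 3.3.** *For all sufficiently large $d$, each of the following situations occurs with a compact metric space $X$, a convex body $Y\subset R^d$, and a continuous function $F:X\times Y\to R$ such that*
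$$0=\max_{y\in Y}\min_{x\in X}F(x,y)<\min_{x\in X}\max_{y\in Y}F(x,y).$$

(a) *$F$ is concave in $y$, and it is $k$-connected from every level $c>0$ for all $k\le2^{\sqrt d/300}$.*

(b) *$F$ is quasi-concave and of class $C^{1,1}$ in $y$, and it is $k$-connected from every real level for all $k\le2^{\sqrt d/250}$.*

*Proof.* (a) Take $X$ and $f$ from Theorem 2.2 in dimension $d-1$. On the cone $Y=\{(y,t)\in R^{d-1}\times R:|y|\le t\le1\}$ put
$$F(x,(y,t))=t\Big(f\big(x,\tfrac yt\big)+\frac14\Big),\qquad F(x,(0,0))=0.$$
This function is continuous, and it is concave in $(y,t)$ as the perspective of a concave function. By (iv), its max-min value is $0$ and its min-max value is $1/4$.

Let $c>0$. If $t=0$, the inequality $F<c$ holds on all of $X$. If $t>0$, it is equivalent to $f(x,y/t)<c/t-1/4$. So (iii) applies, because $\sqrt d/300\le\sqrt{d-1}/250$ for large $d$.

(b) Take $X$, $Y$ and $f$ from Theorem 2.2, and put $F=(\max\{f+1/4,0\})^2$. This function is quasi-concave and of class $C^{1,1}$ in $y$, and its two values are $0$ and $1/16$. The inequality $F<c$ has no solution if $c\le0$. For $c>0$ it is equivalent to $f<\sqrt c-1/4$, and (iii) applies again. □

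**Remark.** Both functions in Theorem 3.3 satisfy conditions (i)–(iii) of [13, Theorem 2.1], and the W-spaces they generate have ordinary convex sets as their hulls $C_A$. Yet the section theorem and the minimax theorem of [13] fail for them. Hence the family of all finite sets in condition (iv) of that theorem cannot be replaced by the sets whose size is bounded by a polynomial in $\dim Y$. This remains so even if a different level is allowed for each set.

## References

[1] S. Earnshaw, On the nature of the molecular forces which regulate the constitution of the luminiferous ether, *Trans. Cambridge Philos. Soc.* **7** (1842), 97–112.

[2] G. H. Greco and C. D. Horvath, A topological minimax theorem, *J. Optim. Theory Appl.* **113** (2002), 513–536.

[3] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* **58** (1963), 13–30.

[4] I. Joó, A minimax theorem not involving convexities of the function, *Publ. Math. Debrecen* **45** (1994), 395–396.

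[5] H. König, A general minimax theorem based on connectedness, *Arch. Math.* **59** (1992), 55–64.

[6] J.-J. Moreau, Proximité et dualité dans un espace hilbertien, *Bull. Soc. Math. France* **93** (1965), 273–299.

[7] B. Ricceri, Some topological mini-max theorems via an alternative principle for multifunctions, *Arch. Math.* **60** (1993), 367–377.

[8] B. Ricceri, On a minimax theorem: an improvement, a new proof and an overview of its applications, *Minimax Theory Appl.* **2** (2017), 99–152; arXiv:1612.08191.

[9] L. L. Stachó, Minimax theorems beyond topological vector spaces, *Acta Sci. Math. (Szeged)* **42** (1980), 157–164.

[10] M. Talagrand, The Generic Chaining, *Springer, Berlin*, 2005.

[11] F. Terkelsen, Some minimax theorems, *Math. Scand.* **31** (1972), 405–413.

[12] W.-T. Wu, A remark on the fundamental theorem in the theory of games, *Sci. Record (N.S.)* **3** (1959), 229–233.

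[13] Y. Xu and Z. Liu, A section theorem in W-space with applications, *Publ. Math. Debrecen* **54** (1999), 383–389.
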